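# A Short Convergence Proof for Nonconvex Low Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Zhao, Wang, and Liu that alternating exact minimization, alternating gradient descent, and gradient descent recover a low rank matrix at a geometric rate under the restricted isometry property. We give one elementary proof for all three algorithms. It follows the product of the two factors, and reduces the analysis to two scalar inequalities. No alignment of factors, perturbation theory for the QR decomposition, or convex optimization theory is needed. For a matrix of rank $k$ and bounded condition number, the proof allows an isometry constant of order $1/\sqrt{k}$, where the original theorem requires order $1/k$. The argument also extends to matrix completion.

## 1 Introduction

Suppose that a matrix $M^*\in\mathbb{R}^{m\times n}$ of rank $k$ is known only through a few linear measurements. A standard way to recover it is to write the unknown as $UV^\top$, with $U\in\mathbb{R}^{m\times k}$ and $V\in\mathbb{R}^{n\times k}$, and to minimize the squared residual from a spectral initialization. Zhao, Wang, and Liu [2015, Theorem 1] treat three such algorithms, each of which renormalizes its factors by QR decompositions. They show that all three converge geometrically if the restricted isometry constant is a small multiple of $1/k$ and the extreme nonzero singular values of $M^*$ are constants.

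Existing proofs of results of this kind take several routes. Jain et al. [2013] and Hardt [2014] solve the least squares subproblem in closed form, and bound its deviation from a step of the power method. This covers exact minimization only. Zhao et al. [2015] compare the computed factors with a factorization of $M^*$ that is chosen anew at every step. Their proof uses seventeen lemmas and four corollaries, with separate inductions for exact and gradient updates. Alignment of factors also underlies the analyses of related gradient methods by Tong et al. [2021] and Cui and Xu [2026]. Liu et al. [2025] prove a geometric decrease of the loss for alternating preconditioned gradient descent. For factors of full rank, its steps change the product exactly as the gradient steps below do. Their results allow noise and overparameterization, but concern that one scheme.

In this paper, we prove the theorem of Zhao et al. [2015] in full, for the same algorithms and initialization, and for a range of step sizes that includes theirs. The proof rests on two facts. First, any update of $V$ approximately projects $M^*$ onto the column space of $U$. Second, an exact projection would preserve the row space of $M^*$, so the new row space is wrong only by the error of that approximation. Each fact takes a few lines, and one induction then covers all three algorithms. We never compare factors, invert a Hessian or a triangular factor, or estimate a decrease of the loss. The proof quotes nothing beyond textbook linear algebra.

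Several ingredients come from earlier work. The view of an update as a perturbed power step is due to Jain et al. [2013], whose argument is the closest to ours. Describing alternating methods by projections acting on the product appears in Oseledets et al. [2018] and Olikier et al. [2023]. Our Lemma 3 is a relative of the tangent space estimate of Wei et al. [2016, Lemma 4.1]. Lemma 1 is standard, and Lemma 4 is the usual estimate for one step of singular value projection [Jain et al., 2010]. Our contribution is the observation that Lemmas 2 and 3 together give a closed recursion for all three schemes.

The weaker isometry requirement is a by-product, and its order is already known for preconditioned gradient methods [Tong et al., 2021, Liu et al., 2025]. For other algorithms and random designs, longer arguments give sample sizes linear in $k$ up to logarithmic factors [Li and Huang, 2026, Cai et al., 2026]. We do not pursue such bounds.

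We describe the algorithms in §2, state the theorem in §3, and prove it in §4, using four short lemmas proved in Appendix A. In §5 and Appendix B we treat matrix completion, which is not needed for the main theorem.

**Notation:** We write $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $A^\dagger$ for the pseudoinverse. The largest and smallest nonzero singular values of $M^*$ are $\sigma_1$ and $\sigma_k$, and $\kappa=\sigma_1/\sigma_k$. A bar marks a matrix with $k$ orthonormal columns. Projections onto subspaces are orthogonal. We write $(\overline W,R)=\mathsf{QR}(W)$ for a thin QR decomposition $W=\overline WR$.

## 2 Matrix Sensing

We observe $b=\mathcal A(M^*)\in\mathbb R^d$, where $\mathcal A(Z)=(\langle A_i,Z\rangle)_{i=1}^d$, and minimize

$$\mathcal F(U,V)=\tfrac12\|\mathcal A(UV^\top)-b\|_2^2 .$$

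The algorithms are built from two steps. Each takes a pair with one orthonormal factor, updates the other factor, and renormalizes.

- $\mathsf{StepV}(\overline U,V)$ computes either the *exact update* $V^+=\operatorname{argmin}_{W}\mathcal F(\overline U,W)$ or the *gradient update* $V^+=V-\eta\nabla_V\mathcal F(\overline U,V)$. It sets $(\overline V,R)=\mathsf{QR}(V^+)$ and returns $(\overline UR^\top,\overline V)$.
- $\mathsf{StepU}(U,\overline V)$ computes either $U^+=\operatorname{argmin}_{W}\mathcal F(W,\overline V)$ or $U^+=U-\eta\nabla_U\mathcal F(U,\overline V)$. It sets $(\overline U,R)=\mathsf{QR}(U^+)$ and returns $(\overline U,\overline VR^\top)$.

In this notation, Algorithm 1 of Zhao et al. [2015] reads as follows.

> **Algorithm 1.** Let $\overline U^{(0)}D\overline V^{(0)\top}$ be a rank $k$ truncated singular value decomposition of $\sum_i b_iA_i$. Set $U^{(0)}=\overline U^{(0)}D$ and $V^{(0)}=\overline V^{(0)}D$. For $t=0,\dots,T-1$, run the chosen scheme.
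>
> *Alternating exact minimization* (exact updates) or *alternating gradient descent* (gradient updates):
> $$(U,\overline V^{(t+1)})\leftarrow\mathsf{StepV}(\overline U^{(t)},V^{(t)}),\qquad(\overline U^{(t+1)},V^{(t+1)})\leftarrow\mathsf{StepU}(U,\overline V^{(t+1)}).$$
>
> *Gradient descent* (gradient updates):
> $$(U^{(t+1)},\overline V^{(t+1)})\leftarrow\mathsf{StepV}(\overline U^{(t)},V^{(t)}),\qquad(\overline U^{(t+1)},V^{(t+1)})\leftarrow\mathsf{StepU}(U^{(t)},\overline V^{(t)}).$$
>
> **Output:** For the alternating schemes, $M^{(T)}=U^+\overline V^{(T)\top}$, with $U^+$ from the last step. For gradient descent, $M^{(T)}=\overline U^{(T)}V^{(T)\top}$.

The original description discards $R$ in exact minimization. Keeping it changes nothing, because an exact update reads only the orthonormal factor.

## 3 Convergence Analysis

### 3.1 Main Idea

We measure the failure of $\mathcal A$ to be an isometry by the self-adjoint operator

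$$\mathcal H(Z)=\sum_{i=1}^d\langle A_i,Z\rangle A_i-Z .$$

Then $\langle Z,\mathcal H(Z)\rangle=\|\mathcal A(Z)\|_2^2-\|Z\|_{\mathrm F}^2$, and

$$\nabla_V\mathcal F(U,V)^\top=U^\top\big(\Delta+\mathcal H(\Delta)\big),\qquad\text{where }\Delta=UV^\top-M^*. \tag{1}$$

Suppose for a moment that $\mathcal H=0$ and $\eta=1$, and let $P=\overline U\,\overline U^\top$. By (1), both updates of $V$ produce the product $PM^*$. If $P$ is even roughly correct, then $PM^*$ has rank $k$, and so has exactly the row space of $M^*$. The next update of $U$ therefore returns $M^*$. Thus any error that survives two steps is caused by $\mathcal H$. The following condition makes that error a small fraction of the previous one.

**Condition 1 (at a rank $k$ projection $P$, with parameter $\delta$).** For all $Z,Z'$ in the linear space $\mathcal L_P=\{PW+cM^*: W\in\mathbb R^{m\times n},\ c\in\mathbb R\}$,

$$|\langle Z,\mathcal H(Z')\rangle|\le\delta\|Z\|_{\mathrm F}\|Z'\|_{\mathrm F}.$$

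### 3.2 Main Results

We use the restricted isometry property (RIP) of Recht et al. [2010].

**Assumption 1 ($2k$-RIP).** Every $Z\in\mathbb R^{m\times n}$ of rank at most $2k$ satisfies

$$(1-\delta_{2k})\|Z\|_{\mathrm F}^2\le\|\mathcal A(Z)\|_2^2\le(1+\delta_{2k})\|Z\|_{\mathrm F}^2 .$$

**Theorem 1.** Suppose that Assumption 1 holds with

$$\delta_{2k}\le\frac{\sigma_k}{24\|M^*\|_{\mathrm F}}, \tag{2}$$

and let $\eta\in[1-\delta_{2k},1]$. Then each of the three schemes in Algorithm 1 satisfies

$$\|M^{(T)}-M^*\|_{\mathrm F}\le2^{-T}\sigma_k\qquad\text{for all }T\ge1 .$$

Theorem 1 contains Theorem 1 of Zhao et al. [2015]. That theorem treats $\sigma_1$ and $\sigma_k$ as constants and assumes $\delta_{2k}\le C_1/k$ for a small constant $C_1$. It concludes that, for some $\eta$, the error is at most $\epsilon$ whenever $T\ge C_2\log(C_3/\epsilon)$. Since $\|M^*\|_{\mathrm F}\le\sqrt k\,\sigma_1$, we obtain it with

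$$C_1=1/(24\kappa),\qquad C_2=1/\log2,\qquad C_3=\sigma_k .$$

Their step size $1/(1+\delta_{2k})$ is admissible, and so is $\eta=1$. Moreover, (2) already holds when $\delta_{2k}\le C_1/\sqrt k$.

## 4 Proof of Main Results

We state the lemmas for $\mathsf{StepV}$. They apply equally to $\mathsf{StepU}$, which is $\mathsf{StepV}$ for the data $M^{*\top},A_1^\top,\dots,A_d^\top$.

### 4.1 Key Lemmas

**Lemma 1.** Under Assumption 1, Condition 1 holds at every rank $k$ projection with $\delta=\delta_{2k}$.

The proof is in Appendix A.1. The next lemma says that an update nearly projects $M^*$ onto the current column space.

**Lemma 2.** Suppose that Condition 1 holds at $P=\overline U\,\overline U^\top$ with $\delta\le1/2$. Let $V^+$ be the exact update of $(\overline U,V)$, or its gradient update with $\eta\in[1-\delta,1]$. Then $X=\overline UV^\top$ and $X^+=\overline UV^{+\top}$ satisfy

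$$\|X^+-PM^*\|_{\mathrm F}\le2\delta\|X-M^*\|_{\mathrm F}.$$

The proof is in Appendix A.2, and it is the only place where the two kinds of update are distinguished. We next show that a matrix near $PM^*$ has nearly the correct row space.

**Lemma 3.** Let $P$ and $Q$ be projections with $\|(I-P)M^*\|_{\mathrm F}\le\sigma_k/2$, and let $X^+$ be any matrix with $X^+Q=X^+$. Then

$$\|M^*(I-Q)\|_{\mathrm F}\le2\|X^+-PM^*\|_{\mathrm F}.$$

The proof is in Appendix A.3. The error of $P$ appears in the hypothesis but not in the bound, and this is the source of the contraction. The last lemma handles the initialization.

**Lemma 4.** Under Assumption 1, $X_0=\overline U^{(0)}D\overline V^{(0)\top}$ satisfies $\|X_0-M^*\|_{\mathrm F}\le2\delta_{2k}\|M^*\|_{\mathrm F}$.

The proof is in Appendix A.4.

### 4.2 Proof of Theorem 1 (All Three Schemes)

*Proof.* Call a sequence of pairs a *chain* if it is obtained by applying $\mathsf{StepV}$ and $\mathsf{StepU}$ in turn, starting with either one. Each alternating scheme is a chain of $2T$ steps. In gradient descent, the output of each $\mathsf{StepV}$ is the input of the next iteration's $\mathsf{StepU}$, and vice versa. Hence gradient descent consists of two separate chains of $T$ steps, started at $(\overline U^{(0)},V^{(0)})$ and $(U^{(0)},\overline V^{(0)})$.

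Both starting pairs have product $X_0$. Renormalization preserves the product, since $\overline UR^\top\overline V^\top=\overline UV^{+\top}$. So in every scheme, $M^{(T)}$ is the final product of a chain of at least $T$ steps that starts from $X_0$.

Fix this chain, write $\delta=\delta_{2k}$, and let $X_s$ be the product after $s$ steps. Define

$$e_s=\|X_s-M^*\|_{\mathrm F},\qquad a_s=\begin{cases}\|(I-\overline U\,\overline U^\top)M^*\|_{\mathrm F}&\text{if the current pair is }(\overline U,V),\\[2pt]\|M^*(I-\overline V\,\overline V^\top)\|_{\mathrm F}&\text{if the current pair is }(U,\overline V).\end{cases}$$

Lemma 2 and the triangle inequality give

$$e_{s+1}\le a_s+2\delta e_s. \tag{3}$$

Now apply Lemmas 2 and 3, with $Q$ the projection onto the span of the new orthonormal factor. This gives

$$a_{s+1}\le4\delta e_s\qquad\text{whenever }a_s\le\sigma_k/2. \tag{4}$$

Put $r_s=2^{-s}\sigma_k/12$. We claim that $a_s\le r_s$ and $e_s\le3r_s$ for all $s$. The complementary projection in the definition of $a_0$ annihilates $X_0$, so $a_0\le e_0$. By Lemma 4 and (2), $e_0\le r_0$. If the claim holds at $s$, then (3), (4), and $\delta\le1/24$ give

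$$a_{s+1}\le12\delta r_s\le r_{s+1},\qquad e_{s+1}\le(1+6\delta)r_s\le3r_{s+1}.$$

This proves the claim, and hence $\|M^{(T)}-M^*\|_{\mathrm F}\le3r_T\le2^{-T}\sigma_k$. □

## 5 Extensions to Matrix Completion

Now let $m\le n$ and $n\ge2$. Each entry of $M^*$ is observed independently with probability $\bar\rho$. For a set $\mathcal W$ of positions, $\mathcal P_{\mathcal W}$ sets the entries outside $\mathcal W$ to zero, and $\mathcal F_{\mathcal W}(U,V)=\frac12\|\mathcal P_{\mathcal W}(UV^\top-M^*)\|_{\mathrm F}^2$. We call an $\ell\times k$ matrix *$\mu$-incoherent* if all its rows have norm at most $\mu\sqrt{k/\ell}$.

**Assumption 2 (Incoherence).** In the compact singular value decomposition $M^*=\overline U^*\Sigma^*\overline V^{*\top}$, both $\overline U^*$ and $\overline V^*$ are $\mu$-incoherent.

The completion algorithm of Zhao et al. [2015] differs from Algorithm 1 in three ways.

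> **Algorithm 2.**
>
> 1. *Fresh samples.* Split the observations into independent sets $\mathcal W_0,\dots,\mathcal W_{2T}$, each containing every position independently with probability $\widetilde\rho=1-(1-\bar\rho)^{1/(2T+1)}$. In iteration $t$, use $\mathcal F_{\mathcal W_{2t+1}}$ in $\mathsf{StepV}$ and $\mathcal F_{\mathcal W_{2t+2}}$ in $\mathsf{StepU}$.
> 2. *Clipping.* Replace $\mathsf{QR}(W)$ by the following map $\mathsf{IF}(W)$. Let $\overline W$ be the orthonormal QR factor of $W$. Let $\widetilde W$ be the $\mu$-incoherent matrix nearest to $\overline W$ in Frobenius norm, and let $\overline W'$ be the orthonormal QR factor of $\widetilde W$. Return $(\overline W',\overline W'^\top W)$.
> 3. *Initialization.* Let $\widetilde M=\mathcal P_{\mathcal W_0}(M^*)$, optionally divided by $\widetilde\rho$. Obtain $\overline U^{(0)}$ and $\overline V^{(0)}$ by applying $\mathsf{IF}$ to its top $k$ left and right singular vectors. With $D=\overline U^{(0)\top}\widetilde M\,\overline V^{(0)}$, set $U^{(0)}=\overline U^{(0)}D$ and $V^{(0)}=\overline V^{(0)}D^\top$.

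The splitting follows Hardt and Wootters [2014]. To carry it out, give each observed position a vector of $2T+1$ independent Bernoulli($\widetilde\rho$) membership indicators, conditioned to be nonzero. An unconditioned vector is nonzero with probability exactly $\bar\rho$, so the sets have the stated law.

**Theorem 2.** There is a universal constant $C$ with the following property. Suppose that Assumption 2 holds, $T\ge1$, $\eta=1/\widetilde\rho$, and

$$\bar\rho\ge\frac{C\kappa^4\mu^2k^2\,T\log n}{m}. \tag{5}$$

Then each of the three schemes in Algorithm 2 satisfies $\|M^{(T)}-M^*\|_{\mathrm F}\le2^{1-T}\sigma_k$ with probability at least $1-n^{-3}$.

The proof is in Appendix B, and reuses Lemmas 2 and 3 unchanged. For constant $\sigma_1$ and $\sigma_k$, and $T$ of order $\log(1/\epsilon)$, accuracy $\epsilon$ is reached with $\bar\rho$ of order $\mu^2k^2\log n\log(1/\epsilon)/m$. This is the guarantee of Zhao et al. [2015, Theorem 2], with $k^2$ in place of $k^3$. Their statement puts no upper limit on $T$, but their lower bound (93) on $\widetilde\rho$ needs one, because $\widetilde\rho\to0$ as $T\to\infty$ for fixed $\bar\rho<1$. Condition (5) makes this dependence explicit.

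## 6 Conclusion

At the level of the product $UV^\top$, the three algorithms all perform approximate projections of $M^*$, alternately from the left and from the right. Their geometric convergence follows from inequalities (3) and (4). The measurement model enters the update only through Condition 1, which is why the same argument serves for sensing and completion.

## A Lemmas for Theorem 1

### A.1 Proof of Lemma 1

*Proof.* The columns of any $Z\in\mathcal L_P$ lie in $\operatorname{range}(P)+\operatorname{range}(M^*)$. So $Z$ has rank at most $2k$, and $|\langle Z,\mathcal H(Z)\rangle|\le\delta_{2k}\|Z\|_{\mathrm F}^2$. On the Euclidean space $\mathcal L_P$, the symmetric bilinear form $\langle Z,\mathcal H(Z')\rangle$ has the same norm as its quadratic form. □

### A.2 Proof of Lemma 2

*Proof.* Taking $Z=P\mathcal H(Z')$ in Condition 1 gives

$$\|P\mathcal H(Z')\|_{\mathrm F}\le\delta\|Z'\|_{\mathrm F}\qquad\text{for all }Z'\in\mathcal L_P. \tag{6}$$

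Both $\Delta=X-M^*$ and $\Delta^+=X^+-M^*$ lie in $\mathcal L_P$. Let $N=X^+-PM^*=P\Delta^+$.

For the gradient update, (1) gives $N=(1-\eta)P\Delta-\eta P\mathcal H(\Delta)$. Hence $\|N\|_{\mathrm F}\le2\delta\|\Delta\|_{\mathrm F}$ by (6).

For the exact update, the gradient vanishes at $V^+$, so (1) gives $N=-P\mathcal H(\Delta^+)$. Since $\Delta^+=N+(I-P)\Delta$, (6) yields $\|N\|_{\mathrm F}\le\delta\|N\|_{\mathrm F}+\delta\|\Delta\|_{\mathrm F}$. The claim follows from $\delta\le1/2$. □

### A.3 Proof of Lemma 3

*Proof.* Let $B=M^*(I-Q)$. Since $X^+(I-Q)=0$ and $B=M^*M^{*\dagger}B$, we have

$$B=PB+(I-P)B=(PM^*-X^+)(I-Q)+(I-P)M^*M^{*\dagger}B .$$

As $\|M^{*\dagger}\|_2=1/\sigma_k$, this gives $\|B\|_{\mathrm F}\le\|X^+-PM^*\|_{\mathrm F}+\frac12\|B\|_{\mathrm F}$. □

### A.4 Proof of Lemma 4

*Proof.* Let $\Delta=X_0-M^*$. The matrix $X_0$ is a best rank $k$ approximation of $\sum_ib_iA_i=M^*+\mathcal H(M^*)$, so $\|\Delta-\mathcal H(M^*)\|_{\mathrm F}^2\le\|\mathcal H(M^*)\|_{\mathrm F}^2$. Expanding the square and applying Lemma 1 at $P=\overline U^{(0)}\overline U^{(0)\top}$, we get

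$$\|\Delta\|_{\mathrm F}^2\le2\langle\Delta,\mathcal H(M^*)\rangle\le2\delta_{2k}\|\Delta\|_{\mathrm F}\|M^*\|_{\mathrm F}.\qquad\square$$

## B Proof of Theorem 2

An update for $\mathcal F_{\mathcal W_t}$ with $\eta=1/\widetilde\rho$ is an update of §2 for $\mathcal A=\widetilde\rho^{\,-1/2}\mathcal P_{\mathcal W_t}$ with $\eta=1$. The corresponding operator is $\mathcal H_t(Z)=\widetilde\rho^{\,-1}\mathcal P_{\mathcal W_t}(Z)-Z$. We need one lemma for the sampling and one for the clipping.

### B.1 Sampling

We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. Let $S_i$ be finitely many independent, mean zero, $d_1\times d_2$ random matrices with $\|S_i\|_2\le L$. Suppose that $\|\sum_i\mathbb ES_iS_i^\top\|_2$ and $\|\sum_i\mathbb ES_i^\top S_i\|_2$ are at most $v$. Then for $x>0$,

$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|_2\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big). \tag{7}$$

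The following estimates are standard [Candès and Recht, 2009, Recht, 2011, Chen, 2015].

**Lemma 5.** Let $\nu=\mu^2k/(\widetilde\rho m)$ and $\delta\in(0,1]$. Fix $t$ and a $2\mu$-incoherent $\overline U$. Each of the following statements fails with probability at most $2n^2\exp(-\delta^2/(14\nu))$.

1. $\|\mathcal H_t(M^*)\|_2\le\delta\sigma_1$.
2. $\mathcal H_t$ satisfies Condition 1 at $P=\overline U\,\overline U^\top$ with parameter $\delta$.

The same holds for the transposed problem.

*Proof.* Let $E_{ij}$ be the matrix units, and let $\zeta_{ij}=\widetilde\rho^{\,-1}\mathbf 1\{(i,j)\in\mathcal W_t\}-1$. These variables are independent and centered. Both $|\zeta_{ij}|$ and $\mathbb E\zeta_{ij}^2$ are at most $1/\widetilde\rho$.

For the first statement, write $\mathcal H_t(M^*)=\sum_{i,j}\zeta_{ij}M^*_{ij}E_{ij}$. By Assumption 2, $|M^*_{ij}|\le\sigma_1\mu^2k/m$, and every row and column of $M^*$ has squared norm at most $\sigma_1^2\mu^2k/m$. Apply (7) with $L=\sigma_1\nu$, $v=\sigma_1^2\nu$, and $x=\delta\sigma_1$.

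For the second, let $\Pi(Z)=PZ+(I-P)Z\overline V^*\overline V^{*\top}$. This is a projection whose range contains $\mathcal L_P$, so it suffices to show that $\|\Pi\mathcal H_t\Pi\|_2\le\delta$. Regard $\phi_{ij}=\Pi(E_{ij})$ as a vector in $\mathbb R^{mn}$. Then

$$\Pi\mathcal H_t\Pi=\sum_{i,j}\zeta_{ij}\phi_{ij}\phi_{ij}^\top,\qquad\sum_{i,j}\phi_{ij}\phi_{ij}^\top=\Pi,\qquad\|\phi_{ij}\|_2^2\le\frac{4\mu^2k}{m}+\frac{\mu^2k}{n}\le\frac{5\mu^2k}{m}.$$

Apply (7) with $L=v=5\nu$ and $x=\delta$. Transposition exchanges the two denominators in the middle expression, and the final bound $5\mu^2k/m$ still holds. □

### B.2 Clipping

**Lemma 6.** Let $\overline W,\widetilde W,\overline W'\in\mathbb R^{n\times k}$ be as in $\mathsf{IF}$, and suppose that $a=\|M^*(I-\overline W\,\overline W^\top)\|_{\mathrm F}\le\sigma_k/2$. Then $\overline W'$ is $2\mu$-incoherent, and $\|M^*(I-\overline W'\overline W'^\top)\|_{\mathrm F}\le2\kappa a$.

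*Proof.* The matrix $\overline V^*\overline V^{*\top}\overline W$ is $\mu$-incoherent, because $\|\overline V^{*\top}\overline W\|_2\le1$. By the choice of $\widetilde W$,

$$\|\widetilde W-\overline W\|_{\mathrm F}^2\le\|(I-\overline V^*\overline V^{*\top})\overline W\|_{\mathrm F}^2=k-\|\overline V^{*\top}\overline W\|_{\mathrm F}^2=\|\overline V^{*\top}(I-\overline W\,\overline W^\top)\|_{\mathrm F}^2\le\frac{a^2}{\sigma_k^2}.$$

So all $k$ singular values of $\widetilde W$ are at least $1/2$. Hence $\overline W'=\widetilde WR^{-1}$ with $\|R^{-1}\|_2\le2$, which proves the incoherence. The rows of $M^*\overline W\,\widetilde W^\top$ lie in the span of $\overline W'$, so

$$\|M^*(I-\overline W'\overline W'^\top)\|_{\mathrm F}\le\|M^*-M^*\overline W\,\widetilde W^\top\|_{\mathrm F}\le a+\sigma_1\|\overline W-\widetilde W\|_{\mathrm F}\le2\kappa a.\qquad\square$$

### B.3 Proof of Theorem 2 (All Three Schemes)

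*Proof.* Set $\delta=1/(96\kappa^2\sqrt k)$. Consider the chain that leads to the output, and define $X_s$, $e_s$, and $a_s$ as in §4.2. We show by induction that, outside the failure events of Lemma 5, the current orthonormal factor is $2\mu$-incoherent and

$$a_s\le2^{-s}\sigma_k/2,\qquad e_s\le2^{-s}\cdot3\sqrt k\,\sigma_1. \tag{8}$$

*Initialization.* Suppose that $\|\mathcal H_0(M^*)\|_2\le\delta\sigma_1$, and let $Y=M^*+\mathcal H_0(M^*)$. Then $\widetilde M$ equals $Y$ or $\widetilde\rho Y$. Let $P$ project onto its top $k$ left singular vectors. Since $PY$ is a best rank $k$ approximation of $Y$ in spectral norm, $\|(I-P)Y\|_2\le\delta\sigma_1$. Hence

$$\|(I-P)M^*\|_{\mathrm F}\le\sqrt k\,\|(I-P)M^*\|_2\le2\delta\sqrt k\,\sigma_1=\frac{\sigma_k}{48\kappa}.$$

The same holds for the right singular vectors. Lemma 6 and its transpose now give the incoherence and $a_0\le\sigma_k/24$. Also, $X_0$ has rank at most $k$ and $\|X_0\|_2\le\|Y\|_2\le2\sigma_1$, so $e_0\le3\sqrt k\,\sigma_1$.

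*Induction step.* By symmetry, suppose that the next step is $\mathsf{StepV}(\overline U,V)$. Its sample set is independent of $(\overline U,V)$. Conditionally on the past, Lemma 5 therefore gives Condition 1 at $P=\overline U\,\overline U^\top$, outside one failure event. Lemma 2 and (8) then show that $X^+=\overline UV^{+\top}$ satisfies

$$\|X^+-PM^*\|_{\mathrm F}\le2\delta e_s\le\frac{2^{-s}\sigma_k}{16\kappa}.$$

By Lemma 3, the hypothesis of Lemma 6 holds with $a\le2^{-s}\sigma_k/(8\kappa)$. So the new factor $\overline V$ is $2\mu$-incoherent, and $a_{s+1}\le2^{-s}\sigma_k/4$. The new product is $X_{s+1}=X^+\overline V\,\overline V^\top$, and hence

$$e_{s+1}\le\|X^+-M^*\|_{\mathrm F}+a_{s+1}\le a_s+2\delta e_s+a_{s+1}\le2^{-s}\sigma_k. \tag{9}$$

This proves (8) at $s+1$. The output is either $X^+$ for $s=2T-1$, or $X_{s+1}$ for $s=T-1$. In both cases (9) bounds its error by $2^{1-T}\sigma_k$.

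*Probability.* We used Lemma 5 at most $2T+1\le3T$ times. Since $\widetilde\rho\ge\bar\rho/(2T+1)$, condition (5) with $C$ large gives $\delta^2/(14\nu)\ge9\log n$. It also gives $T\le n$, because $\bar\rho\le1$ and $\mu\ge1$. The total failure probability is therefore at most $3n\cdot2n^2\cdot n^{-9}\le n^{-3}$. □
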